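# The Price of a Degree Cap in Pairwise CATE Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood Effect-Aware Regularization (NEAR) couples each second-stage treatment-effect prediction to at most $K$ others, selected from noisy plug-in estimates. We determine how much can be gained by changing the pairs, their weights, or the convex penalty. We work in a Gaussian fixed-node model with noise variance $\sigma^2$ and a fixed plug-in vector of bounded range, whose centered mean squared error is at most $s^2$. When $K\to\infty$ and $K=o(n^{1/4})$, the minimax risk over all randomized graphs of maximum degree $K$ and all convex edge penalties is

$$\frac{s^2\sigma^2}{s^2+\sigma^2}+\frac{1+o(1)}{K}\,\frac{s^4\sigma^4}{(s^2+\sigma^2)^3}.$$

Thus no fused-lasso, Huber or other convex penalty improves the leading excess risk of the best quadratic one. The optimum is attained by triangle-free graphs placed at random within plug-in strata. For equally spaced plug-ins, or uniformly sampled ones with $K/\log n\to\infty$, NEAR's nearest-neighbor graph with a fixed radius has a strictly larger constant. The ratio is unbounded as $s/\sigma\to0$. Without the degree cap, fewer than $n$ edges reduce the excess risk to $O(n^{-1/3})$.

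## 1 Introduction

Two-stage learners estimate the conditional average treatment effect (CATE) by regressing on noisy pseudo-outcomes. NEAR (Anonymous, 2027) stabilizes this regression with a quadratic penalty on the mutual top-$K$ graph of first-stage plug-in estimates. Its analysis bounds the true CATE variation on selected edges in terms of plug-in error. It also gives a sufficient condition for improvement in a fixed-node model.

These guarantees do not say how good the selected graph is. One could choose other pairs, tune every weight, or replace the square by a penalty that tolerates wrongly selected pairs. The last option is hard to exclude, because nonlinear penalties beat all linear smoothers in other graph denoising problems (Sadhanala et al., 2016). We therefore ask:

> *If each unit may be paired with at most $K$ others, what is the smallest risk that any convex pairwise penalty can obtain from a noisy plug-in estimate?*

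We answer this question in the fixed-node model with independent Gaussian noise. The ideal estimator shrinks each pseudo-outcome toward its plug-in value. A pairwise penalty can only shrink it toward neighboring predictions, which are themselves noisy. We compute the least possible cost of this substitution.

**Contributions.**

1. We prove a lower bound, with a sharp constant as $K\to\infty$, on how well convex pairwise regularization of degree $K$ approximates linear shrinkage of a Gaussian vector. The graph is arbitrary, and each edge may carry its own penalty (Theorem 1).
2. For plug-ins of bounded range and $K\to\infty$ with $K=o(n^{1/4})$, we obtain the minimax CATE risk through order $1/K$ and a graph that attains it (Theorem 2). On two regular plug-in designs, NEAR misses the optimal constant for every penalty strength (Theorem 3).
3. We show that the degree cap cannot be replaced by a cap on the number of edges, and that Theorem 1 fails without convexity (Proposition 1).

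## 2 Related Work

**Graph and fusion regularization.** Chen & Liu (2017) and Anonymous (2027) give bias–variance analyses of Laplacian smoothing on a given graph. Sharp rates are known for Laplacian smoothing on neighborhood graphs (Green et al., 2021) and for total variation on grids (Hütter & Rigollet, 2016; Sadhanala et al., 2016). Padilla et al. (2026) apply fusion penalties to treatment effects. These results fix the graph construction and the penalty, whereas our lower bound optimizes over both. Tan et al. (2026) study limits of convex regularization in regression, where attainability depends on log-concavity. Our least favorable prior is Gaussian, so the obstruction here comes from the pairwise structure.

**Limits of sparse graphs.** The closest lower bounds are the Alon–Boppana theorem (Nilli, 1991) and its weighted versions (Batson et al., 2012; Srivastava & Trevisan, 2017). They limit how well a sparse Laplacian imitates the complete graph through its extreme eigenvalues. Theorem 1 is a mean-square analogue for nonlinear maps, where no fixed spectrum is available. It needs no girth assumption. We are not aware of an earlier bound of this kind for general convex edge penalties.

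**Choosing pairs.** Linderman et al. (2017) show that sampling edges from a larger neighborhood improves connectivity over nearest-neighbor selection. Bai et al. (2026) optimize a graph on strata for variance estimation in experiments. Our construction uses the BCH generators familiar from limited independence (Alon et al., 1986). The lower bound uses Harris's inequality (Harris, 1960) and the cavity idea of pinning one coordinate (Mézard & Montanari, 2009).

## 3 Problem Setup

**Node model.** Fix $s,\sigma>0$ and a plug-in vector $\widetilde\tau\in\mathbb R^n$. The true effects and the pseudo-outcomes satisfy

$$\tau=\widetilde\tau-\delta,\qquad V_n(\delta):=\min_{a\in\mathbb R}\frac1n\|\delta-a\mathbf 1\|^2\le s^2,\qquad Z\sim\mathcal N(\tau,\sigma^2I).\tag{1}$$

This is NEAR's conditional node model with unbiased, independent Gaussian targets, and $V_n$ is its measure of plug-in error.

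The model arises exactly in a randomized trial with propensity $1/2$ and independent $\mathcal N(0,\sigma^2/4)$ outcome noise. Suppose the outcome regressions come from independent data and satisfy $\widehat\mu_0+\widehat\mu_1=\mu_0+\mu_1$. Then, conditional on the covariates and the first stage, the doubly robust scores have the law in (1).

**Pair rules.** A pair rule uses $\widetilde\tau,s,\sigma$ and an independent random seed to select a graph with edge set $\mathcal E$ and closed convex functions $\phi_{ij}:\mathbb R\to(-\infty,\infty]$. The total penalty must be finite somewhere. The rule returns

$$f(Z)=\arg\min_{f\in\mathbb R^n}\ \frac12\|f-Z\|^2+\sum_{\{i,j\}\in\mathcal E}\phi_{ij}(f_i-f_j).\tag{2}$$

Its worst-case risk is $\mathcal R=\sup_{V_n(\delta)\le s^2}n^{-1}\mathbb E\|f(Z)-\tau\|^2$, where the expectation includes the seed. Let $\mathcal R^*_{n,K}$ be the infimum of $\mathcal R$ over rules whose graphs have maximum degree at most $K$.

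NEAR is one such rule. It gives the pair $\{i,j\}$ the score $\exp\{-(\widetilde\tau_i-\widetilde\tau_j)^2/(2\sigma_\tau^2)\}$, where $\sigma_\tau$ is the scaled median absolute deviation of $\widetilde\tau$. It retains mutual top-$K$ pairs at distance at most $\rho\sigma_\tau$, normalizes their scores to weights $w_{ij}$, and takes $\phi_{ij}(t)=n\lambda w_{ij}t^2/2$.

**Benchmark.** Put

$$v=s^2+\sigma^2,\qquad \alpha=\frac{s^2}{v},\qquad c=\frac{1-\alpha}{\alpha},\qquad R_0=\frac{s^2\sigma^2}{v},\qquad \kappa=\alpha^2(1-\alpha)^2.$$

The asymptotic minimax risk over all estimators is $R_0$ (Pinsker, 1980). It is attained by shrinking the centered residual $Z-\widetilde\tau$ by the factor $\alpha$. We call $\mathcal R-R_0$ the excess risk. Constants $C$ may depend on $s$, $\sigma$ and a bound $T$ on the range of $\widetilde\tau$.

## 4 Method

### 4.1 Random placement within strata

Let $L_0$ be a weighted Laplacian on $N$ vertices, where $2\le N\le n$. Sort the units by plug-in value and form $\lfloor n/N\rfloor$ consecutive strata of size $N$. Place a uniformly relabeled copy of $L_0$ on each stratum, and leave the remaining units isolated. If $L$ is the resulting Laplacian, the penalty is $f^\top Lf/2$ and the fit is $(I+L)^{-1}Z$.

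### 4.2 The graph within a stratum

Choose the integer $r$ with $K<2^r\le2K$, and choose $K$ distinct nonzero elements $a$ of the field $\mathbb F_{2^r}$. Take the Cayley graph on $\mathbb F_{2^r}^2$ with generators $(a,a^3)$, and give every edge weight $c/K$. This graph is $K$-regular and has $N\in(K^2,4K^2]$ vertices. Each unit is therefore paired with $K$ members of a much larger stratum, and no two of its partners are paired with each other.

## 5 Degree and CATE Risk

All proofs are in Appendix A.

### 5.1 Approximating linear shrinkage

For a standard Gaussian vector $Z$, define

$$\Delta_K=\inf\ \frac1n\,\mathbb E\|f(Z)-\alpha Z\|^2.$$

The infimum is over all $n$, all graphs of maximum degree at most $K$, and all convex penalties in (2).

**Theorem 1 (Convex pairwise shrinkage).** *For every $\alpha\in(0,1)$,*

$$\lim_{K\to\infty}K\Delta_K=\alpha^2(1-\alpha)^2.$$

*The graphs of Section 4.2 attain this limit. There is also $c_\alpha>0$ such that $\Delta_K\ge c_\alpha/K$ for every $K\ge1$.*

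The constant has a simple interpretation. Each node must draw a share $1-\alpha$ of its prediction from its neighbors, and each neighbor passes on a share $\alpha$ of its own noise. Averaging $K$ such terms leaves variance $\alpha^2(1-\alpha)^2/K$.

A nonlinear penalty might try to avoid this cost in two ways. It could rely on a few neighbors whose predictions are held nearly constant, or it could act only on rare, extreme differences. The proof excludes both.

### 5.2 Minimax CATE risk

**Lemma 1 (Stratified graphs).** *If $\widetilde\tau$ has range at most $T$, the rule of Section 4.1 satisfies*

$$\mathcal R\le R_0+\frac vN\operatorname{tr}\{(I+L_0)^{-1}-\alpha I\}^2+C\Big(\frac1N+\sqrt{\frac Nn}\Big).$$

**Theorem 2 (Price of the degree cap).** *In model (1), for all $n$, $K$ and $\widetilde\tau$,*

$$\mathcal R^*_{n,K}\ge R_0+v\Delta_K-C/\sqrt n.\tag{3}$$

*If $K\to\infty$ and $K=o(n^{1/4})$, then, uniformly over $\widetilde\tau$ of range at most $T$,*

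$$\mathcal R^*_{n,K}=R_0+(1+o(1))\frac{v\kappa}{K},$$

*and the rule of Section 4 attains this expansion.*

For fixed $K$, (3) and Theorem 1 give an excess risk that does not vanish with $n$. This holds even for rules that know $s$ and $\sigma$.

### 5.3 The nearest-neighbor graph

Write $\operatorname{sinc}t=\sin(t)/t$ and

$$\Lambda(\alpha)=\frac1\pi\int_{\mathbb R}\Big(\frac{\operatorname{sinc}t}{1-(1-\alpha)\operatorname{sinc}t}\Big)^2dt.$$

**Theorem 3 (Suboptimality of NEAR).** *Fix $\rho\in(0,\infty]$ and $T>0$, and let $K\to\infty$ with $K=o(n)$. Suppose that either $\widetilde\tau_i=Ti/n$, or the $\widetilde\tau_i$ are i.i.d. uniform on $[0,T]$ and $K/\log n\to\infty$. Then, almost surely in the second case,*

$$\liminf_{n\to\infty}K\Big(\inf_{\lambda\ge0}\mathcal R_{\rm NEAR}-R_0\Big)\ge\Lambda(\alpha)\,v\kappa.$$

*Moreover, $\Lambda(\alpha)\ge1+\frac32(1-\alpha)$ and $\liminf_{\alpha\downarrow0}\alpha^{3/2}\Lambda(\alpha)\ge\sqrt{3/2}$.*

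Nearest neighbors on a line share many neighbors, so the same noise reaches a unit along many short paths. Relative to the optimum, this is most costly when the first stage is accurate. The proof averages over $\delta$ on a sphere, so the gap is not caused by an adversary exploiting a deterministic graph.

### 5.4 Both restrictions matter

**Proposition 1 (Hubs and nonconvex penalties).**

*(a) If $\widetilde\tau$ has range at most $T$, a quadratic rule with fewer than $n$ edges has $\mathcal R\le R_0+Cn^{-1/3}$.*

*(b) Let $Z$ be standard Gaussian, $n\ge3$ and $\eta>0$. There are lower semicontinuous, extended-valued, nonconvex penalties on the $n$-cycle for which every measurable minimizer in (2) satisfies $n^{-1}\mathbb E\|f(Z)-\alpha Z\|^2\le(1-\alpha)^2/n+\eta$.*

Part (a) uses stars. Mutual top-$K$ selection forbids exactly these high-degree nodes.

## 6 Conclusion

In the Gaussian node model and the regime of Theorem 2, a degree cap $K$ costs $(1+o(1))v\kappa/K$, and a quadratic penalty attains this cost. On the designs of Theorem 3, NEAR's constant can be improved by at least the factor $\Lambda(\alpha)$ by changing its graph.

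**Limitations and future work.** The results concern unrestricted fits at the training nodes, with penalties chosen independently of the second-stage noise. They do not cover same-sample graphs or the additional regularization supplied by a restricted function class. The optimal rule uses $\alpha$. We do not determine $\Delta_K$ at fixed $K$, and the lower-bound proof gives no rate for the $o(1)$ term.

## A Proofs and Risk Analysis

In Sections A.1–A.4, $Z$ is standard Gaussian and $\varepsilon_i^2=\mathbb E(f_i-\alpha Z_i)^2$. We write $\gamma$ and $\Phi$ for the standard normal density and distribution function, and $\gamma_a$ for the density of $\mathcal N(0,a^2)$. Monotonicity of a multivariate function is coordinatewise.

### A.1 Smoothing and pinning

The map (2) is the proximal map of a closed proper convex function. Hence both $f$ and $z\mapsto z-f(z)$ are 1-Lipschitz.

Replace each $\phi_{ij}$ by its Moreau envelopes, which increase to $\phi_{ij}$, and then by mollifications, which converge locally uniformly. At each stage the minimizers converge pointwise, by strong convexity and lower semicontinuity. The Lipschitz bound upgrades this to convergence in Gaussian $L^2$. For the lower bound in Theorem 1 we may therefore assume that every $\phi_{ij}$ is finite and $C^2$.

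The Jacobian of $f$ is then $J=(I+L)^{-1}$, where $L$ is the Laplacian with weights $\phi_{ij}''(f_i-f_j)\ge0$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. So $J$ is symmetric and nonnegative, with positive diagonal.

Distinguish a node $0$. Below, sums over $j$ run over its neighbors. Gaussian integration by parts and Bessel's inequality give

$$b_j:=\mathbb E[f_0Z_j]=\mathbb EJ_{0j}=\mathbb EJ_{j0}\ge0,\qquad\sum_jb_j^2\le\varepsilon_0^2.\tag{4}$$

Let $\psi_j$ be the derivative of the penalty on the edge $\{0,j\}$, viewed as a function of $f_0-f_j$. Define the measure $\nu_j(dt)=\psi_j'(t)\,dt$.

Let $Y=(Z_i)_{i\ne0}$, and let $f^x=f^x(Y)$ minimize (2) subject to $f_0=x$. Its Jacobian in $Y$ is the inverse of a principal submatrix of $I+L$, so $f^x$ is nondecreasing in $Y$. Put

$$U(x)=x+\sum_j\psi_j(x-f_j^x).\tag{5}$$

By stationarity, the input $(U(x),Y)$ produces the fit $f^x$. Thus $U$ is the inverse of the strictly increasing map $Z_0\mapsto f_0$. Every summand in (5) is nonincreasing in $Y$.

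### A.2 Sums of monotone variables

Harris's inequality states that bounded nondecreasing functions of independent variables have nonnegative covariance. In the next two lemmas, all random variables are functions of one vector with independent coordinates, and $e^2=\mathbb E\min(H^2,1)$.

**Lemma 2 (Spread of summands).** *Let $g_1,\dots,g_m$ and $H-\sum_lg_l$ be nondecreasing. Suppose $a_l\le a_l'$, $\mathbb P(g_l\le a_l)\ge p$ and $\mathbb P(g_l\ge a_l')\ge p$ for every $l$. If $p>0$ and $e^2\le p/2$, then*

$$\min\Big\{\sum_l(a_l'-a_l),\,1\Big\}\le4e\sqrt{m/p}.$$

*Proof.* Shrink the intervals, if necessary, so that their lengths $r_l$ sum to the left side. Let $\bar g_l\in[0,r_l]$ be $g_l$ clipped to its interval, minus the left endpoint. Both $\bar g_l$ and $H-\sum_l\bar g_l$ are nondecreasing. Define

$$(g_l^*,W^*)=\begin{cases}(0,\,-2),&H<-1,\\ (\bar g_l,\ H-\sum_k\bar g_k),&|H|\le1,\\ (r_l,\,1),&H>1.\end{cases}$$

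These functions are nondecreasing, because $H$ is and the outer values bound the middle ones. The sum $H^*=W^*+\sum_lg_l^*$ satisfies $|H^*|\le2\min(|H|,1)$. Harris's inequality therefore gives

$$\sum_l\operatorname{Var}g_l^*\le\operatorname{Var}H^*\le4e^2.$$

Since $\mathbb P(|H|>1)\le e^2$, each $g_l^*$ takes each of the values $0$ and $r_l$ with probability at least $p/2$. Hence $\operatorname{Var}g_l^*\ge pr_l^2/4$. Cauchy–Schwarz completes the proof. ∎

**Lemma 3 (Rare summands).** *Fix $A>0$, $\eta\in(0,1)$ and $q\in(0,1/4]$ with $500\sqrt{Aq}\le\eta$. Along a sequence $K\to\infty$, let $h$ be a sum of at most $K$ nondecreasing functions $h_j$, and let $H-h$ be nondecreasing. If $Ke^2\le A$ and $\mathbb P(h_j\ne0)\le q$ for all $j$, then $\mathbb P(|h|>\eta)\to0$.*

*Proof.* For an index set $S$, put $h_S=\sum_{j\in S}h_j$. Let $[a_S,a_S']$ run from a $1/9$-quantile to an $8/9$-quantile of $h_S$, and let $r_S$ be its length. This interval contains $h_S$ with probability at least $7/9$.

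Halve the index set recursively, down to the first depth $\ell\ge0$ with $2^\ell\ge4Kq$. Then $2^\ell\le1+8Kq$. A leaf $S$ has $|S|q\le1/2$, so $\mathbb P(h_S=0)\ge1/2$. Its interval must contain zero, which gives $|a_S|\le r_S$.

If $S$ has children $S_1,S_2$, the three sums lie in their intervals simultaneously with probability at least $1/3$. Hence

$$|a_S|\le|a_{S_1}|+|a_{S_2}|+r_S+r_{S_1}+r_{S_2}.$$

Iterating shows that $|h|\le2\sum_Sr_S$ with probability at least $7/9$, where the sum is over the whole tree.

For large $K$ we have $e^2\le1/18$ and $12e2^{\ell/2}<1$. Lemma 2 with $p=1/9$ then bounds the sum of $r_S$ at depth $d$ by $12e2^{d/2}$. Consequently, for large $K$ and with probability at least $7/9$,

$$|h|\le82e2^{\ell/2}\le82\sqrt{e^2+8Aq}<\eta/2.$$

Finally, suppose $\mathbb P(h>\eta)\ge p$ along a subsequence, for some fixed $p\in(0,7/9]$. Lemma 2 with $m=1$ gives $\eta/2\le4e/\sqrt p\to0$, a contradiction. The lower tail is treated in the same way. ∎

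### A.3 A local lower bound

**Proposition 2 (Noise passed on by neighbors).** *Fix $A>0$ and $\theta\in(0,\alpha)$. Consider a sequence of smooth instances with $K\to\infty$, in which node $0$ has at most $K$ neighbors and*

$$K\varepsilon_0^2\le A,\qquad\sum_j\varepsilon_j^2\le A,\qquad\max_j\varepsilon_j\le\theta.$$

*Then $\liminf K\varepsilon_0^2\ge\kappa$.*

*Proof.* By (4), $K\varepsilon_0^2\ge(\sum_jb_j)^2$. It suffices to show that every subsequence has a further subsequence along which $\liminf\sum_jb_j\ge\alpha(1-\alpha)$. All $o(1)$ terms below are uniform over neighbors $j$. Note that $\|f_j\|_{L^2}\le\alpha+\theta\le2$.

*Step 1: pinning has little effect.* Put $e(x)^2=\mathbb E\min\{(U(x)-x/\alpha)^2,1\}$. For real $a,b$,

$$(a-b)^2=2\int|x-a|\,\mathbf 1\{x\text{ is between }a\text{ and }b\}\,dx.$$

The point $x$ is between $\alpha Z_0$ and $f_0$ exactly when $Z_0$ is between $x/\alpha$ and $U(x)$. Integrating over $Z_0$, which is independent of $U$, gives

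$$\varepsilon_0^2\ge\alpha\int\gamma(|x|/\alpha+1)\,e(x)^2\,dx.\tag{6}$$

Every fixed interval therefore contains points, depending on $K$, at which $e(x)\to0$. Since $U$ is increasing, for every $M$,

$$\sup_{|x|\le M}|U(x)-x/\alpha|\to0\quad\text{in probability}.\tag{7}$$

For each $M'$, (4) and $J_{j0}\ge0$ give

$$\mathbb E[f_j(M',Y)-f_j(-M',Y)]\le b_j/\gamma(M')\le\varepsilon_0/\gamma(M').$$

This nonnegative difference bounds $|f_j^x-f_j|$ whenever $|Z_0|,|U(x)|\le M'$. Letting $K\to\infty$ and then $M'\to\infty$, we obtain

$$\sup_{|x|\le M}|f_j^x-f_j|\to0\quad\text{in probability, uniformly in }j.\tag{8}$$

*Step 2: curvature transmits noise.* Replace $Z_j$ by an independent copy, and mark the resulting variables by a prime. Monotonicity gives $b_j=\frac12\mathbb E[|Z_j-Z_j'|\,|f_0-f_0'|]$. Integrating over $Z_0$,

$$b_j=\frac12\,\mathbb E\Big[|Z_j-Z_j'|\int|\Phi(U(x))-\Phi(U'(x))|\,dx\Big].$$

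All summands in (5) move in the same direction. Thus $|U(x)-U'(x)|$ is at least the $\nu_j$-measure of the interval between $x-f_j^x$ and $x-(f_j^x)'$. By unimodality of $\gamma$ and Tonelli's theorem, $b_j\ge\int\widehat g_j\,d\nu_j$, where

$$\widehat g_j(t)=\frac12\,\mathbb E\Big[|Z_j-Z_j'|\int\min\{\gamma(U(x)),\gamma(U'(x))\}\,\mathbf 1\{x-t\text{ is between }f_j^x\text{ and }(f_j^x)'\}\,dx\Big].$$

Let $\Gamma(y)=\alpha\Phi(y/\alpha)$, so that $\Gamma'(y)=\gamma(y/\alpha)$. Suppose the suprema in (7) and (8) are at most $\eta$ for both copies. Then, for every $t$, the inner integral is at least

$$|\Gamma(f_j+t)-\Gamma(f_j'+t)|-2(M+1)\eta-\int_{|x|>M}\gamma(x/\alpha)\,dx.$$

The exceptional event has probability $o(1)$, and $\Gamma$ is bounded. Let $K\to\infty$, then $\eta\to0$, then $M\to\infty$. This yields $\widehat g_j\ge g_j-o(1)$ uniformly in $t$, where

$$g_j(t)=\tfrac12\mathbb E\big[|Z_j-Z_j'|\,|\Gamma(f_j+t)-\Gamma(f_j'+t)|\big]=\mathbb E[Z_j\Gamma(f_j+t)].$$

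*Step 3: a limiting curvature measure.* We have

$$\tfrac12\mathbb E[|Z_j-Z_j'|\,|f_j-f_j'|]=\mathbb E[Z_jf_j]\ge\alpha-\theta.$$

By Hölder's and Chebyshev's inequalities, there is a fixed $M$ for which the event $\max(|f_j|,|f_j'|)>M$ contributes at most $(\alpha-\theta)/2$ to the left side. Hence, for $|t|\le R$,

$$g_j(t)\ge\tfrac12(\alpha-\theta)\,\gamma((M+R)/\alpha)>0.$$

Since $\widehat g_j\ge0$, Step 2 gives $\nu_j([-R,R])\le C_Rb_j$ for large $K$. By (4) and Cauchy–Schwarz,

$$\sum_j\nu_j([-R,R])\le C_R\sqrt A,\qquad\sum_j\varepsilon_j\,\nu_j([-R,R])\le C_R\sqrt A\,\varepsilon_0\to0.\tag{9}$$

Pass to a subsequence along which $\sum_j\nu_j$ converges vaguely to a locally finite measure $\nu$. Since $\Gamma$ is 1-Lipschitz, $g_j(t)$ is within $\varepsilon_j$ of

$$\mathbb E[Z_j\Gamma(\alpha Z_j+t)]=\alpha\,\mathbb E\gamma(Z_j+t/\alpha)=\alpha^2\gamma_{\sqrt2\alpha}(t).$$

Sum the bound of Step 2 over $j$, restrict it to $[-R,R]$, use (9), and let $R\to\infty$. This gives

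$$\liminf\sum_jb_j\ge\alpha^2\int\gamma_{\sqrt2\alpha}\,d\nu.\tag{10}$$

*Step 4: enough curvature remains at bounded differences.* By (6) and Fatou's lemma, for almost every pair $x<y$ there is a further subsequence along which $K\{e(x)^2+e(y)^2\}$ is bounded. Fix such a pair and subsequence, and fix $\eta\in(0,1)$. Write $t_j=x-f_j^x$ and $u_j=y-f_j^y$. Define the nonnegative tails

$$\psi_j^+(t)=\psi_j(t\vee R)-\psi_j(R),\qquad\psi_j^-(t)=\psi_j(-R)-\psi_j(t\wedge(-R)).$$

Equation (5) implies

$$U(y)-U(x)-(y-x)\le D+\sum_j\psi_j^+(u_j)+\sum_j\psi_j^-(t_j),\tag{11}$$

where $D=\sum_j\nu_j([-R,R]\cap[t_j,u_j])$ and reversed intervals are empty.

Given $q>0$, (8) and $\|f_j\|_{L^2}\le2$ let us fix $R$ so that $\mathbb P(|t_j|\vee|u_j|>R)\le q$ for all $j$ and all large $K$. Apply Lemma 3 twice, with $q$ small enough:

- with $H=y/\alpha-U(y)$ and $h_j=-\psi_j^+(u_j)$;
- with $H=x/\alpha-U(x)$ and $h_j=\psi_j^-(t_j)$.

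Its monotonicity hypotheses hold because $t_j$ and $u_j$ are nonincreasing in $Y$, while $\psi_j^+$, $-\psi_j^-$, $\psi_j-\psi_j^+$ and $\psi_j+\psi_j^-$ are nondecreasing. So each tail sum in (11) is at most $\eta$ with probability tending to one. By (7), the left side of (11) converges in probability to $c(y-x)$. As $D\ge0$,

$$\liminf\mathbb ED\ge c(y-x)-2\eta.$$

On the other hand, (8) and Chebyshev's inequality give, uniformly in $t$,

$$\mathbb P(t_j\le t\le u_j)\le\mathbb P(x-\eta\le t+\alpha Z_j\le y+\eta)+4\varepsilon_j^2/\eta^2+o(1).$$

Integrate against $\nu_j$ over $[-R,R]$, sum over $j$, and use (9) with $\varepsilon_j\le1$. With $\omega=\nu*\mathcal N(0,\alpha^2)$, we obtain $\limsup\mathbb ED\le\omega([x-\eta,y+\eta])$. Therefore

$$\omega([x-\eta,y+\eta])\ge c(y-x)-2\eta.$$

The measure $\omega$ does not depend on $x,y,\eta$. Approximating from inside shows that $\omega(I)\ge c|I|$ for every bounded open interval $I$. The strict superlevel sets of $\gamma_\alpha$ at positive levels are such intervals, so

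$$\int\gamma_{\sqrt2\alpha}\,d\nu=\int\gamma_\alpha\,d\omega\ge c.$$

Together with (10), this gives $\liminf\sum_jb_j\ge\alpha^2c=\alpha(1-\alpha)$. ∎

### A.4 Proof of Theorem 1

*Lower bound.* Suppose there are instances with $K\to\infty$ and $Kn^{-1}\sum_i\varepsilon_i^2\le\kappa'<\kappa$. After slightly increasing $\kappa'$, we may assume they are smooth. Choose $\theta\in(\sqrt\kappa,\alpha)$, and choose $A>1$ with $\kappa(1-1/A)>\kappa'$. Partition the nodes into three sets.

Let $V_1$ consist of the nodes with $\varepsilon_i>\theta$ and all their neighbors. Each node with $\varepsilon_i>\theta$ accounts for at most $K+1$ members. So, for large $K$,

$$K\sum_{i\in V_1}\varepsilon_i^2\ge\frac{K\theta^2}{K+1}|V_1|\ge\kappa|V_1|.$$

Let $V_2$ consist of the remaining nodes $i$ with $\sum_{j\sim i}\varepsilon_j^2>A$. The degree cap gives $|V_2|\le K\sum_i\varepsilon_i^2/A\le n/A$.

Let $V_3$ be the rest. Apply Proposition 2 to a node of $V_3$ with smallest $\varepsilon_i$, along any subsequence where $K\varepsilon_i^2\le A$. It follows that $K\varepsilon_i^2\ge\kappa-o(1)$ uniformly on $V_3$.

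Thus $Kn^{-1}\sum_i\varepsilon_i^2\ge(\kappa-o(1))(1-1/A)$, a contradiction. This proves $\liminf K\Delta_K\ge\kappa$. Since $\Delta_K$ is nonincreasing in $K$, the bound $\Delta_K\ge c_\alpha/K$ for all $K$ follows.

*Upper bound.* Let $P$ be the adjacency matrix of the graph in Section 4.2, divided by $K$. In characteristic two, distinct elements $a_1,a_2,a_3$ satisfy

$$a_1^3+a_2^3+a_3^3+(a_1+a_2+a_3)^3=(a_1+a_2)(a_2+a_3)(a_3+a_1)\ne0.$$

Hence no nonempty set of at most four distinct generators sums to zero. Counting closed walks gives

$$N^{-1}\operatorname{tr}P^2=1/K,\qquad\operatorname{tr}P^3=0,\qquad N^{-1}\operatorname{tr}P^4\le3/K^2.$$

For $L_0=c(I-P)$, an eigenvalue $\mu\in[-1,1]$ of $P$ corresponds to the eigenvalue $t=\alpha/\{1-(1-\alpha)\mu\}$ of $(I+L_0)^{-1}$. By Taylor's theorem,

$$(t-\alpha)^2=\frac{\kappa\mu^2}{\{1-(1-\alpha)\mu\}^2}\le\kappa\{\mu^2+2(1-\alpha)\mu^3\}+C\mu^4.$$

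Therefore

$$\Delta_K\le N^{-1}\operatorname{tr}\{(I+L_0)^{-1}-\alpha I\}^2\le\kappa/K+C/K^2.\tag{12}$$

This completes the proof. ∎

### A.5 Minimax risk

We use the identity

$$s^2(1-t)^2+\sigma^2t^2=R_0+v(t-\alpha)^2.\tag{13}$$

*Proof of Lemma 1.* Put $S_0=(I+L_0)^{-1}$. Averaging $(I-S_0)^2$ over relabelings gives $b(I-\mathbf 1\mathbf 1^\top/N)$, where $b=\operatorname{tr}(I-S_0)^2/(N-1)$. We have $b\le1$, and hence $b\le N^{-1}\operatorname{tr}(I-S_0)^2+1/N$.

Let $\Pi$ center a vector within each stratum and set the leftover coordinates to zero. The plug-in ranges of the strata sum to at most $T$, so

$$\|\Pi\tau\|\le\|\Pi\delta\|+\|\Pi\widetilde\tau\|\le s\sqrt n+T\sqrt N.$$

The bias–variance decomposition bounds the risk by

$$b\big(s+T\sqrt{N/n}\big)^2+\sigma^2N^{-1}\operatorname{tr}S_0^2+\sigma^2N/n.$$

Apply (13) to the eigenvalues of $S_0$. ∎

*Proof of Theorem 2.* Give $\tau$ the prior $\widetilde\tau+s\zeta$, where $\zeta$ is standard Gaussian. Then $Z=\widetilde\tau+\sqrt v\,Z^\circ$ with $Z^\circ$ standard Gaussian. The posterior mean is $\widetilde\tau+\alpha\sqrt v\,Z^\circ$, and the posterior variance is $R_0$ in each coordinate.

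Conditional on the seed, $(f-\widetilde\tau)/\sqrt v$ solves (2) with input $Z^\circ$, the same graph, and the convex penalties

$$t\mapsto\phi_{ij}(\widetilde\tau_i-\widetilde\tau_j+\sqrt v\,t)/v.$$

The Bayes risk of the rule is therefore at least $R_0+v\Delta_K$.

Now project $\zeta$ onto the ball of radius $\sqrt n$, which makes $\tau$ admissible in (1). Write $Z=\tau+\sigma\xi$. The error $f(Z)-\tau=\sigma\xi-\{Z-f(Z)\}$ is 1-Lipschitz in $\tau$. Also,

$$\mathbb E(\|\zeta\|-\sqrt n)_+^2\le\mathbb E(\|\zeta\|^2-n)^2/n=2.$$

Minkowski's inequality gives $\sqrt{R_0+v\Delta_K}\le\sqrt{\mathcal R}+s\sqrt{2/n}$. Since $\Delta_K\le1$, this proves (3).

For the rule of Section 4, Lemma 1 and (12) give

$$\mathcal R\le R_0+v\kappa/K+C(K^{-2}+K/\sqrt n).$$

The remainders here and in (3) are $o(1/K)$ when $K\to\infty$ and $K=o(n^{1/4})$. Theorem 1 completes the proof. ∎

### A.6 Proof of Theorem 3

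*The graph contains a band.* Sort the plug-ins. We claim that, for some $\eta_n\to0$, every pair with $1\le|i-j|\le r:=\lfloor(1-\eta_n)K/2\rfloor$ is an edge, and every edge has score at least $1-\eta_n$.

In both designs $\sigma_\tau$ has a positive limit, and every edge has $|i-j|\le K$. The claim follows directly for equally spaced values.

For uniform samples, let $\eta_n\to0$ slowly enough that $\eta_n^2K/\log n\to\infty$. Binomial Chernoff bounds, a union bound and Borel–Cantelli give two facts almost surely. Eventually every $r$-spacing is shorter than every $(K-r)$-spacing, and the largest $K$-spacing tends to zero. The first fact gives mutual selection. The second makes the radius irrelevant and the scores tend to one. Enlarging $\eta_n$ if necessary proves the claim.

*Reduction to the smoother.* Let $L$ be the Laplacian with weights $n\lambda w_{ij}$, and put $S=(I+L)^{-1}$. Average the risk over $\delta$ uniform on the sphere of radius $s\sqrt n$. By (13),

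$$\mathcal R_{\rm NEAR}\ge R_0+v\Delta,\qquad\Delta:=n^{-1}\|S-\alpha I\|_F^2.$$

It suffices to treat sequences $\lambda=\lambda_n$ along which $K\Delta$ is bounded. In particular, $\lambda>0$ eventually.

Let $w$ be the largest edge weight of $L$, and put $P=I-L/(wK)$ and $\beta=(1+wK)^{-1}$. Then $P$ is symmetric and stochastic, and

$$S=\beta\sum_{k\ge0}(1-\beta)^kP^k.$$

The off-diagonal entries of $P$ are at most $1/K$. Its diagonal entries are uniformly $o(1)$ outside the first and last $r$ rows. Hence $n^{-1}\operatorname{tr}P^2\to0$. An eigenvalue $\mu$ of $P$ gives an eigenvalue of $S$ within $|\mu|$ of $\beta$. Since $\Delta\to0$, it follows that $\beta\to\alpha$.

*Counting short paths.* Entrywise, $P$ dominates the band matrix $P_0$ with entries $(1-\eta_n)K^{-1}\mathbf 1\{1\le|i-j|\le r\}$. Let $u$ be the uniform density on $[-1/2,1/2]$, and fix $\ell$. On rows $i$ more than $\ell r$ from both ends, convergence of Riemann sums gives

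$$K(P_0^k)_{i,\,i+\lfloor Ky\rfloor}\to u^{*k}(y)$$

for $1\le k\le\ell$ and almost every $y$. These rows form a fraction $1-o(1)$ of all rows.

Keep only the off-diagonal entries in $\Delta$, apply Fatou's lemma, and let $\ell\to\infty$. We obtain

$$\liminf K\Delta\ge\kappa\int\Big(\sum_{k\ge1}(1-\alpha)^{k-1}u^{*k}(y)\Big)^2dy=\kappa\Lambda(\alpha).$$

The equality is Plancherel's identity, since the Fourier transform of $u$ at frequency $2t$ is $\operatorname{sinc}t$.

All terms in the series are nonnegative, $\int u^2=1$, and $\int u\,(u*u)=3/4$. Hence $\Lambda(\alpha)\ge1+\frac32(1-\alpha)$. Finally, the substitution $t=\sqrt\alpha\,y$ and Fatou's lemma give

$$\liminf_{\alpha\downarrow0}\alpha^{3/2}\Lambda(\alpha)\ge\frac1\pi\int\frac{dy}{(1+y^2/6)^2}=\sqrt{3/2}.\qquad∎$$

### A.7 Proof of Proposition 1

(a) Let $L_0$ be a star on $N=\lceil n^{1/3}\rceil$ vertices with edge weight $c$. Its eigenvalues are $0$, $cN$, and $c$ with multiplicity $N-2$. All but two eigenvalues of $(I+L_0)^{-1}$ therefore equal $\alpha$. Lemma 1 gives the bound, and the graph is a forest.

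(b) Choose disjoint nonempty finite sets $A_1,\dots,A_n\subset\mathbb R$ whose union is linearly independent over $\mathbb Q$. With indices modulo $n$, define

$$\phi_{i,i+1}(a-a')=ca^2/2\qquad(a\in A_i,\ a'\in A_{i+1}),$$

and set $\phi_{i,i+1}=\infty$ elsewhere. Linear independence makes this well defined.

If the penalty is finite, then $f_i-f_{i+1}=a_i-a'_{i+1}$ with $a_i,a_i'\in A_i$. Summing around the cycle gives $\sum_i(a_i-a_i')=0$, so $a_i=a_i'$ for every $i$. Thus $f=a+b\mathbf 1$, and (2) minimizes

$$\tfrac12\|a+b\mathbf 1-Z\|^2+\tfrac c2\|a\|^2$$

over $a\in\prod_iA_i$ and $b\in\mathbb R$.

This quadratic is strongly convex in $(a,b)$. Writing $\bar Z$ for the mean of $Z$, its unconstrained minimizer is $a^*=\alpha(Z-\bar Z\mathbf 1)$, $b^*=\bar Z$. Every constrained minimizer lies within $C_{n,\alpha}\operatorname{dist}(a^*,\prod_iA_i)$ of it.

Let each $A_i$ increase to a dense set, preserving linear independence. By dominated convergence, $f\to\alpha Z+(1-\alpha)\bar Z\mathbf 1$ in $L^2$. The mean squared distance of this limit from $\alpha Z$ is $(1-\alpha)^2/n$ per coordinate. ∎
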